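\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lin}[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\title{The Minimax Rate of Full-Batch Methods for Convex Losses\\ with a Strongly Convex Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider convex $L$-smooth losses whose mean is $\mu$-strongly convex, and let $\kappa=L/\mu$. One pass of stochastic gradient descent (SGD) over $n$ samples has excess risk $\cO\bigl(LR^2e^{-\Omega(n/\kappa)}+\frac{\sigma^2}{\mu n}\bigr)$, where $R$ is the initial distance and $\sigma^2$ the gradient variance at the optimum. We show that methods which query only the empirical risk cannot match this rate, however long they run. Their dimension-free minimax risk is, up to absolute constants,
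\[
\mu R^2e^{-\Theta(n/\kappa)}+\frac{\sigma^2}{\mu n}+\frac{\kappa^{3/2}\sigma R}{n^2}\,.
\]
The lower bound allows randomized methods, exact oracles, and a number of queries exponential in the dimension. Two proximal steps attain it. The third term vanishes under exact interpolation, but near interpolation it raises the sample complexity from $\log(1/\varepsilon)$ to $\varepsilon^{-1/4}$.
\end{abstract}

\section{Introduction}
We study the stochastic program
\[
f^\star:=\min_{x\in\R^d}f(x)\,,\qquad f(x):=\E_z f_z(x)\,,
\]
given independent samples $z_1,z_2,\dots$ of $z$. We write $f_i:=f_{z_i}$, take the origin as the starting point, and make three assumptions.

\begin{assumption}[Convex smooth losses]\label{ass:1}
Each $f_z$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Strongly convex mean]\label{ass:2}
The function $f$ is finite and $\mu$-strongly convex, with $\mu>0$. We set $\kappa:=L/\mu$.
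\end{assumption}
\begin{assumption}[Distance and noise]\label{ass:3}
The minimizer $x^\star$ of $f$ satisfies $\norm{x^\star}\le R$ and $\E\norm{\nabla f_z(x^\star)}^2\le\sigma^2$.
\end{assumption}

\citet{stich} gave a single analysis of gradient descent (GD) and SGD. In the present setting it shows that one pass of SGD over $n$ samples returns a point $\bar x$ with
\begin{equation}\label{eq:sgd}
\E f(\bar x)-f^\star=\cO\Bigl(LR^2\exp\Bigl[-\frac{n}{8\kappa}\Bigr]+\frac{\sigma^2}{\mu n}\Bigr)\,.
\end{equation}
The initial distance is forgotten exponentially fast, while the statistical term is optimal. Arguments based on polynomial averaging have $\mu R^2(\kappa/n)^2$ in place of the exponential.

The GD covered by that analysis uses the exact gradient of $f$. The GD that one can run on data uses the empirical risk $\hat f_k:=\frac1k\sum_{i\le k}f_i$, which need not be strongly convex. We ask whether this version of GD, or any method with the same access to the data, can attain \eqref{eq:sgd}.

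\begin{definition}
A \emph{full-batch method} with budget $(n,T)$ first picks a batch size $k\in\{1,\dots,n\}$. It then queries the exact value and gradient of $\hat f_k$ at $T$ adaptively chosen points of $\R^d$, and returns a point $\hat x$. It may use randomness, also in choosing $k$, and it knows $\mu,L,\sigma,R$.
\end{definition}

The class contains GD with any stepsizes and stopping rule, as well as accelerated, adaptive and noisy variants. It also contains regularized empirical risk minimization (ERM) with any data-independent regularizer, as long as the minimization is carried out through this oracle.

\subsection{Contribution}
Define
\begin{equation}\label{eq:rate}
\cR(c):=\mu R^2\exp\Bigl[-\frac{cn}{\kappa}\Bigr]+\frac{\sigma^2}{\mu n}+\frac{\kappa^{3/2}\sigma R}{n^2}\,.
\end{equation}
Let $n\ge\kappa\ge63$ and $\sigma\le\mu R\sqrt n$. We give a full-batch method with excess risk $\cO(\cR(1/24))$ in every dimension (Theorem~\ref{thm:upper}). We also prove that every full-batch method has worst-case excess risk $\Omega(\cR(2))$ once $d\ge d_0(1+\log T)$, where $d_0$ does not depend on $T$ (Theorem~\ref{thm:lower}). Throughout, $\cO$, $\Omega$ and $\Theta$ hide absolute constants only.

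The optimal dimension-free sample complexity of full-batch methods is therefore
\begin{equation}\label{eq:complexity}
\Theta\Bigl(\kappa\log\frac{\mu R^2}{\varepsilon}+\frac{\sigma^2}{\mu\varepsilon}+\kappa^{3/4}\sqrt{\frac{\sigma R}{\varepsilon}}\Bigr)\,.
\end{equation}
SGD does not pay the last term, and it can be exponentially larger than the others. To our knowledge, this is the first separation in \emph{sample} complexity between SGD and all full-batch methods for convex losses.

Two further consequences concern the form of \eqref{eq:sgd}. Among full-batch guarantees of the form $\cO(\frac{\sigma^2}{\mu n})$ plus a noise-independent term, the best possible such term is $\Theta(\mu R^2(\kappa/n)^3)$. On the other hand, $\cO(\log\log\frac{\mu R^2}{\varepsilon})$ disjoint batches suffice to remove the last term of \eqref{eq:complexity}.

\subsection{Related Work}
Bounds for SGD with an exponentially decaying initial error go back to \citet{bach}, \citet{needell} and \citet{gower}. The polynomial averaging argument is due to \citet{lacoste}. Lower bounds matching the first two terms of \eqref{eq:rate} are known; see for example \citet{ws21}.

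For convex Lipschitz losses, \citet{sss} showed that ERM can fail in high dimension, whereas ridge-regularized ERM has the same sample complexity as SGD. The failure of ERM was sharpened by \citet{feldman} and \citet{burla}.

The closest work is \citet{never}, which builds on \citet{akl} and whose oracle model we use. It proves that full-batch methods need $\Omega(\varepsilon^{-4})$ \emph{queries} on nonsmooth convex losses. That gap can be closed by more computation, and ours cannot. \citet{kale} separate SGD from GD and from regularized ERM in sample complexity, but their individual losses are nonconvex.

For smooth convex losses with a strongly convex mean, \citet{zhang} prove fast rates for ERM. Their strongest general bound requires $n$ of order at least $\kappa d$, while our upper bound has no dependence on $d$.

We use several known devices.
\begin{itemize}
\item The upper bound uses iterated Tikhonov regularization, leave-one-out stability \citep{bousquet,lei}, and the monotonicity in $k$ of the expected empirical optimal value \citep{mak}.
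\item The lower bound uses directions that every sampled loss misses \citep{sss,feldman}, losses that read the sample off the query point \citep{schliserman}, a random rotation \citep{ws16,never}, and logarithmic cutoffs as in \citet{baer}.
\end{itemize}
The main new ingredients are the recursion in Lemma~\ref{lem:doob} and the invariant planes in Lemma~\ref{lem:planes}.

\section{Motivating Examples}
A nonnegative $L$-smooth function $h$ satisfies $\norm{\nabla h}^2\le2Lh$. Together with Young's inequality, this gives
\begin{equation}\label{eq:self}
h(x)\le2h(y)+L\norm{x-y}^2\,.
\end{equation}

\paragraph{Example 1 (One-pass SGD).}
Applying $\norm{\nabla h}^2\le2Lh$ to $h(x)=f_z(x)-f_z(x^\star)-\lin{\nabla f_z(x^\star),x-x^\star}$ yields
\begin{equation}\label{eq:growth}
\E\norm{\nabla f_z(x)}^2\le4L(f(x)-f^\star)+2\sigma^2\,.
\end{equation}
This is the smoothness condition of \citet{stich} with constants $2L$ and $2\sigma^2$, and his main theorem gives \eqref{eq:sgd}.

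\paragraph{Example 2 (Flat empirical directions).}
Let $f_z(x)=\frac L2\sum_{i\in z}x_i^2$, where $z$ contains each coordinate independently with probability $1/\kappa$. Then $f(x)=\frac\mu2\norm x^2$. If $d\gg(1-1/\kappa)^{-n}$, however, $\hat f_n$ is constant along some coordinate with high probability. A dimension-free analysis thus cannot rely on strong convexity of $\hat f_n$.

\paragraph{Example 3 (Near interpolation).}
For nonnegative losses one may take $\sigma^2=2Lf^\star$. Hence $\sigma^2=L\varepsilon$ is the natural noise level when the optimal risk is comparable to the target accuracy. At this level SGD needs $\cO(\kappa\log\frac{LR^2}{\varepsilon})$ samples, while \eqref{eq:complexity} equals $\Theta\bigl(\kappa(\mu R^2/\varepsilon)^{1/4}\bigr)$. At $\sigma=0$ the separation disappears.

\section{Convergence Analysis Part I: A Recursion over the Sample}
The analysis of SGD rests on a recursion along its iterates. For a batch estimator we obtain a recursion by revealing the samples one at a time.

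\begin{lemma}\label{lem:doob}
Let $h_z\ge0$ be convex and $L$-smooth, with $\E h_z(x)\ge\frac\mu2\norm x^2$ for all $x$. Let $v$ be a square-integrable symmetric function of $z_1,\dots,z_k$. Put $\ell:=\E h_1(v)$ and $m_j:=\E[v\mid z_1,\dots,z_j]$. Then, for $0\le j\le k$,
\[
\E\norm{m_j}^2\le\frac{4\ell}{\mu}+\exp\Bigl[-\frac{k-j}{3\kappa}\Bigr]\E\norm v^2\,.
\]
\end{lemma}
\begin{proof}
Conditional Jensen and symmetry give $\E h_i(m_i)\le\E h_i(v)=\ell$. Since $m_{i-1}$ is independent of $z_i$, inequality \eqref{eq:self} and the orthogonality of martingale increments give
\[
\frac\mu2\E\norm{m_{i-1}}^2\le\E h_i(m_{i-1})\le2\ell+L\bigl(\E\norm{m_i}^2-\E\norm{m_{i-1}}^2\bigr)\,.
\]
Thus $r_i:=\E\norm{m_i}^2-4\ell/\mu$ satisfies $r_{i-1}\le(1+\frac1{2\kappa})^{-1}r_i$. Unroll this, and use $r_k\le\E\norm v^2$ and $\log(1+\frac1{2\kappa})\ge\frac1{3\kappa}$.
\end{proof}

An estimator with small training loss can be far from the optimum. The lemma says that its conditional mean given half of the sample cannot be. This conditional mean is all that correlates with the averaged gradient noise.

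\section{Convergence Analysis Part II: Two Proximal Steps}
Let $n\ge\max\{\kappa,4\}$, $\Lambda:=\sqrt{\mu Ln}$ and $\lambda>0$. Define
\begin{equation}\label{eq:method}
u_k:=\argmin_x\Bigl\{\hat f_k(x)+\frac\lambda2\norm x^2\Bigr\}\,,\qquad
y_k:=\argmin_x\Bigl\{k\hat f_k(x)+\frac\Lambda2\norm{x-u_k}^2\Bigr\}\,.
\end{equation}
Our method draws $k$ uniformly from $I:=\{\lceil n/2\rceil,\dots,n-1\}$ and returns $y_k$. Its error will be controlled by
\[
B(\lambda):=\frac{\sigma^2+\kappa\lambda^2R^2}{\mu n}\Bigl(1+\frac{L}{n\lambda}\Bigr)\,.
\]
The next two lemmas are proved in the appendix.

\paragraph{The first step (weak regularization).}
The parameter $\lambda$ may be exponentially small. Worst-case stability bounds are then of no use, and Lemma~\ref{lem:doob} replaces them.

\begin{lemma}\label{lem:first}
If $\lambda\ge\mu\exp[-\frac n{24\kappa}]$, then
\[
\max_{n/2\le k\le n}\frac Ln\,\E\norm{u_k-x^\star}^2\le64B(\lambda)\,,\qquad
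\frac L{|I|}\sum_{k\in I}\E\norm{u_{k+1}-u_k}^2\le192B(\lambda)\,.
\]
\end{lemma}

\paragraph{The second step (reducing the bias).}
The second step shrinks the squared bias of $u_k$ by a factor $\kappa/n$ and preserves its stability.

\begin{lemma}\label{lem:second}
For every $k\in I$,
\[
\E f(y_k)-f^\star=\cO\Bigl(\frac{\sigma^2}{\mu n}+\frac Ln\,\E\norm{u_{k+1}-x^\star}^2+L\,\E\norm{u_{k+1}-u_k}^2\Bigr)\,.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold and let $n\ge\max\{\kappa,4\}$. For every $\lambda\ge\mu\exp[-\frac n{24\kappa}]$, method \eqref{eq:method} has expected excess risk $\cO(B(\lambda))$. The choice $\lambda=\max\{\frac{\sigma}{\sqrt\kappa R},\,\mu\exp[-\frac n{24\kappa}]\}$ gives
\[
\E f(y_k)-f^\star=\cO\bigl(\cR(1/24)\bigr)\,.
\]
These bounds are attained by a full-batch method whose number of queries does not depend on $d$.
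\end{theorem}
\begin{proof}
Average Lemma~\ref{lem:second} over $k\in I$ and insert Lemma~\ref{lem:first}. For the stated $\lambda$ and $n\ge\kappa$,
\[
B(\lambda)=\frac{\sigma^2}{\mu n}+\frac{\kappa\sigma^2}{n^2\lambda}+\frac{\kappa\lambda^2R^2}{\mu n}+\frac{\kappa^2\lambda R^2}{n^2}\le2\cR(1/24)\,.
\]
Both problems in \eqref{eq:method} are smooth and strongly convex, with constants independent of $d$, and $y_k$ is a nonexpansive function of the center $u_k$. So GD approximates $y_k$ to any prescribed mean squared error with a number of queries independent of $d$. Inequality \eqref{eq:self} with $h=f-f^\star$ transfers the bound to the approximation.
\end{proof}

\section{Lower Bound}
We construct losses for which every small sample $S$ has its own plane through the origin. The empirical gradient maps this plane into itself, and the plane misses the population minimizer. We then make the directions that lead out of the plane invisible to arbitrary queries.

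Fix integers $M\ge1$ and $N\ge2M$. Let $\cS$ be the family of nonempty subsets of $[N]$ with at most $M$ elements. A bar with subscript $S$ denotes the average over $z\in S$, for instance $\bar q_S=\frac1{|S|}\sum_{z\in S}q_z$.

\paragraph{Invariant planes.}
Three directions matter for a sample $S$. The population minimizer is close to $-e$. The empirical gradient at the origin mixes $e$ with a signature $\phi_S$ of the sample. A third direction $w_S$ is nearly flat for the losses in $S$, but not for a fresh loss. The losses recognize $S$ from its signature and couple $\phi_S$ to $w_S$. The noise level $s$ makes the gradient at the origin orthogonal to an eigenvector of the resulting $3\times3$ Hessian, and the plane is the orthogonal complement of that eigenvector.

\begin{lemma}\label{lem:planes}
There is an absolute constant $c_0\in(0,1)$ with the following property. For $s\in(0,\frac14]$ there are a Euclidean space $H$, orthonormal vectors $e,\phi_1,\dots,\phi_N\in H$, two-dimensional subspaces $V_S\subset H$ for $S\in\cS$, and functions $\varphi_z(x)=\frac12+\lin{g_z,x}+q_z(x)$ for $z\in[N]$, such that:
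\begin{enumerate}
\item[(i)] Each $q_z$ is $C^1$, homogeneous of degree two, and smooth off the line $\R e$. Off that line,
\[
\tfrac s3I\preceq\nabla^2q_z\preceq4I\,,\qquad \nabla^2\bar q_{[N]}\succeq\tfrac16I\,.
\]
Moreover, $\nabla\varphi_z(-e)=-s\phi_z$.
\item[(ii)] We have $\bar g_S\in V_S$. There is a symmetric $A_S$ with $A_SV_S\subset V_S$ such that $\bar q_S(x)=\frac12\lin{x,A_Sx}$ in a neighborhood of $V_S\setminus\{0\}$.
\item[(iii)] Distinct planes $V_S$ meet only at $0$, and $\dist(e,V_S)\ge\delta:=c_0\sqrt s/M$.
\end{enumerate}
\end{lemma}

\paragraph{Hiding the other directions.}
Regard $H$ as a subspace of $\R^d$. Let $P_S$ and $Q_S$ be the orthogonal projections onto $V_S$ and onto $H\cap V_S^\perp$, respectively.

\begin{lemma}\label{lem:hide}
In the setting of Lemma~\ref{lem:planes} there is $\tau\in(0,\delta/4]$, independent of $d$, and there are functions $\psi_1,\dots,\psi_N$ on $\R^d$ such that:
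\begin{enumerate}
\item[(i)] Each $\psi_z$ is convex and $9$-smooth, $\bar\psi_{[N]}$ is $\frac17$-strongly convex, and $\nabla\psi_z(-e)=-s\phi_z$.
\item[(ii)] For each $S\in\cS$ there is a differentiable function $G_S(x)$ that depends only on $P_Sx$ and $\norm x$. It has the same value and gradient as $\bar\psi_S$ at $x=0$ and at every $x$ with $\norm{Q_Sx}<\tau\norm x$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix.

\begin{theorem}\label{thm:lower}
Let $n\ge\kappa\ge63$ and $\sigma\le\mu R\sqrt n$. There is $d_0=d_0(n,\mu,L,\sigma,R)$ such that the following holds for all $T\ge1$ and $d\ge d_0(1+\log T)$. For every full-batch method with budget $(n,T)$ there is a problem on $\R^d$ that satisfies Assumptions \ref{ass:1}--\ref{ass:3} and on which
\[
\E f(\hat x)-f^\star=\Omega\bigl(\cR(2)\bigr)\,.
\]
\end{theorem}
\begin{proof}
It suffices to give a separate problem for each term of \eqref{eq:rate}.

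\emph{The first two terms.} These bounds are standard and hold for all estimators. Let $e$ be a unit vector.

For the first term, let the loss be $\frac L2\norm{x\mp Re}^2$ with probability $1/\kappa$, and zero otherwise. With probability $(1-1/\kappa)^n\ge e^{-2n/\kappa}$ the sample does not reveal the sign. On that event, the excess risk averaged over the two signs is at least $\mu R^2/2$.

For the second term, let $f_z(x)=\frac\mu2\norm{x-ze}^2$, where $z$ is Gaussian with mean $\pm\frac{\sigma}{2\mu\sqrt n}$ and variance $\sigma^2/\mu^2$. The two laws of the sample have Kullback--Leibler divergence $\frac12$, hence total variation distance at most $\frac12$. Le Cam's two-point bound gives excess risk at least $\frac{\sigma^2}{32\mu n}$.

\emph{The third term: the problem.} Let $s:=\sigma/(R\sqrt{\mu L})$. If $s=0$ there is nothing to prove. If $s>\frac14$, the third term is at most $4\kappa\sigma^2/(\mu n^2)\le4\sigma^2/(\mu n)$, and we are done. Otherwise apply Lemmas~\ref{lem:planes} and~\ref{lem:hide} with
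\[
M:=\lceil630n/\kappa\rceil\,,\qquad N\ge\max\{10M^2,(70/\delta)^2\}\,.
\]
The gradient of $\bar\psi_{[N]}$ at $-e$ has norm $s/\sqrt N$. Its minimizer $x^\circ$ therefore satisfies $\norm{x^\circ+e}\le7s/\sqrt N\le s\delta/10$. In particular $\norm{x^\circ}\le2$ and $\norm{\nabla\psi_z(x^\circ)}\le2s$.

Let $U$ be a Haar-distributed orthogonal matrix. With probability $63/\kappa$ the loss is
\[
x\mapsto\frac{LR^2}{36}\,\psi_z\Bigl(\frac{2U^\top x}{R}\Bigr)\,,\qquad z\text{ uniform in }[N]\,,
\]
and otherwise it is zero. The losses are convex and $L$-smooth, and their mean is $\mu$-strongly convex. The minimizer is $x^\star=\frac R2Ux^\circ$, so $\norm{x^\star}\le R$. The noise at $x^\star$ is at most $\frac{63}\kappa(\frac{LR}{18})^24s^2\le\sigma^2$. Thus the assumptions hold for every $U$.

\emph{The third term: the run.} By Markov's inequality and a union bound, with probability at least $0.8$ the batch contains at most $M$ nonzero losses, all with distinct labels. Condition on the random seed of the method and on such a batch, and call the label set $S$. If $S=\emptyset$, put $V_S=\{0\}$ and $G_S=0$; note that $\dist(e,V_S)=1\ge\delta$ in this case. The empirical risk is a multiple of $\bar\psi_S(2U^\top x/R)$.

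Consider the auxiliary run in which $\bar\psi_S$ is replaced by $G_S$. Its $T$ queries and its output depend on $U$ only through the restriction $U|_{V_S}$. Given this restriction, $Uw$ is uniform on the unit sphere of $(UV_S)^\perp$ for each unit vector $w\in H\cap V_S^\perp$. Spherical concentration and a union bound over a basis give, for each nonzero point $x$ of this run,
\[
\Pr\bigl[\norm{Q_SU^\top x}\ge\tau\norm x\bigr]\le2\dim H\cdot\exp\Bigl[-\frac{(d-2)\tau^2}{2\dim H}\Bigr]\,.
\]
Choose $d_0$ so that $T+1$ times this bound is at most $0.1$. With probability at least $0.9$, none of these events occurs. By Lemma~\ref{lem:hide}(ii) and induction over the queries, the true run then equals the auxiliary run.

On this event, $x:=2U^\top\hat x/R$ satisfies
\[
\norm{x+e}\ge\norm{Q_Se}-\norm{Q_Sx}\ge\delta-\tau(1+\norm{x+e})\,.
\]
Hence $\norm{x+e}\ge0.6\delta$ and $\norm{x-x^\circ}\ge\delta/2$. So, with probability at least $0.7$,
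\[
f(\hat x)-f^\star\ge\frac{\mu R^2\delta^2}{32}=\Omega\Bigl(\frac{\mu R^2s\kappa^2}{n^2}\Bigr)=\Omega\Bigl(\frac{\kappa^{3/2}\sigma R}{n^2}\Bigr)\,.
\]
The expected excess risk obeys this bound on average over $U$, and therefore for some fixed $U$.
\end{proof}

\paragraph{Consequences.}
We call a guarantee \emph{dimension-free} if it holds in every dimension with budgets $(n,T)$ that do not depend on the dimension. By Theorem~\ref{thm:lower}, parts (a) and (b) below also hold if $T$ may grow as $e^{o(d)}$.

\begin{corollary}\label{cor}
Let $\kappa\ge63$, and let $\varepsilon/(\mu R^2)$ be smaller than a suitable absolute constant.
\begin{enumerate}
\item[(a)] The least $n$ for which a full-batch method has a dimension-free guarantee of expected excess risk $\varepsilon$ is given by \eqref{eq:complexity}.
\item[(b)] For $n\ge\kappa$, method \eqref{eq:method} with $\lambda=24L/n$ has expected excess risk $\cO\bigl(\frac{\sigma^2}{\mu n}+\mu R^2(\frac\kappa n)^3\bigr)$. Conversely, suppose that for every $\sigma$ some full-batch method has the dimension-free guarantee $A\frac{\sigma^2}{\mu n}+\Delta$, where $A\ge1$ and $\Delta$ do not depend on $\sigma$. Then $\Delta=\Omega\bigl(\mu R^2(\frac\kappa n)^3/A\bigr)$.
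\item[(c)] Restarting \eqref{eq:method} on $\cO(\log\log\frac{\mu R^2}\varepsilon)$ disjoint batches gives expected excess risk $\varepsilon$ with $\cO\bigl(\kappa\log\frac{\mu R^2}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\bigr)$ samples in total.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, note that the optimal risk is nonincreasing in $n$. At $n=\lceil\max\{\kappa,\sigma^2/(\mu R)^2\}\rceil$ it is still $\Omega(\mu R^2)$, by Theorem~\ref{thm:lower}. Any sufficient $n$ is therefore larger than this, so the theorem applies to it, and each term of $\cR(2)$ must be $\cO(\varepsilon)$.

(b) The upper bound is $\cO(B(24L/n))$; this $\lambda$ is admissible because $e^{-t}\le1/t$. Let $c\le1$ be the constant in Theorem~\ref{thm:lower}, and take $\sigma=\frac c{2A}\mu R\kappa^{3/2}/n$. Then
\[
\Delta\ge c\,\frac{\kappa^{3/2}\sigma R}{n^2}-A\frac{\sigma^2}{\mu n}=\frac{c^2}{4A}\,\mu R^2\Bigl(\frac\kappa n\Bigr)^3\,.
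\]

(c) Replace $\sigma^2$ by $\max\{\sigma^2,L\varepsilon\}$, which adds only $\cO(\kappa)$ to the claimed total. Put $r:=\sigma/\sqrt{\mu L}\ge\sqrt{\varepsilon/\mu}$. Since $B(\lambda)$ is affine in $R^2$, Theorem~\ref{thm:upper} applies to a random starting point that is independent of the batch and has mean squared distance at most $R^2$ from $x^\star$. For $n=m\kappa$ its bound reads
\[
\cO\bigl(\mu\,(R^2e^{-m/24}+r^2/m+rR/m^2)\bigr)\,.
\]
If $R\ge r$, a batch with $m=\cO(1+\log\frac Rr)$ thus reduces the mean squared distance to $rR$, which halves $\log\frac Rr$. After $\cO(\log\log\frac{\mu R^2}\varepsilon)$ batches, of total size $\cO(\kappa\log\frac{\mu R^2}\varepsilon)$, we have $R\le2r$. A last batch with $m=\cO(\mu r^2/\varepsilon)$, that is $n=\cO(\frac{\sigma^2}{\mu\varepsilon})$, gives excess risk $\varepsilon$.
\end{proof}

\section{Discussion}
The unified rate \eqref{eq:sgd} requires access to more than one average of the data. From a single average one can obtain the exponential rate at $\sigma=0$, and the optimal statistical term as $n\to\infty$. Between these regimes there is an unavoidable interaction of noise and initial distance, of order $\kappa^{3/2}\sigma R/n^2$.

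The results have some limits. As in \citet{never}, the hard problems have dimension at least exponential in the problem parameters, and we do not know whether dimension polynomial in $n$ suffices. The lower bound concerns oracle access, so it does not cover estimators that are given a symbolic description of $\hat f_k$. The upper bound randomizes the batch size within a factor of two. The lower bound allows this, but we have not proved the same upper bound for the fixed size $k=n$. Finally, Corollary~\ref{cor}(c) leaves open whether a doubly logarithmic number of batches is necessary.

\appendix
\section{Technical Lemmas}

\subsection{The First Step}
\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $x_\lambda$ minimize $f+\frac\lambda2\norm\cdot^2$. Then $\norm{x_\lambda}\le R$ and $\nabla f(x_\lambda)=-\lambda x_\lambda$. Strong convexity gives
\[
\norm{x_\lambda-x^\star}\le\frac{\lambda R}\mu\,,\qquad f(x_\lambda)-f^\star\le\frac{\lambda^2R^2}{2\mu}\,.
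\]
Define
\[
h_z(v):=f_z(x_\lambda+v)-f_z(x_\lambda)-\lin{\nabla f_z(x_\lambda),v}\,,\qquad \xi_z:=\nabla f_z(x_\lambda)-\nabla f(x_\lambda)\,.
\]
The $h_z$ satisfy the hypotheses of Lemma~\ref{lem:doob}. We have $\E\xi_z=0$, and \eqref{eq:growth} gives $\E\norm{\xi_z}^2\le2\Sigma$ with $\Sigma:=\sigma^2+\kappa\lambda^2R^2$. The vector $v_k:=u_k-x_\lambda$ minimizes
\[
\Phi_k(v):=\frac1k\sum_{i\le k}\Bigl(h_i(v)+\lin{\xi_i,v}+\frac\lambda2\norm v^2\Bigr)\,.
\]
It is symmetric in $z_1,\dots,z_k$. It is square-integrable because $\lambda\norm{v_k}\le\norm{\frac1k\sum_{i\le k}\xi_i}$.

\emph{Correlation with the noise.} Fix $n/2\le k\le n$, and put $a_k:=-\E\lin{\xi_1,v_k}$ and $\ell:=\E h_1(v_k)$. Take expectations in $\lin{\nabla\Phi_k(v_k),v_k}=0$ and use $h_i(v)\le\lin{\nabla h_i(v),v}$. This gives
\begin{equation}\label{eq:energy}
\ell+\lambda\E\norm{v_k}^2\le a_k\,.
\end{equation}
Let $j:=\lceil k/2\rceil\ge n/4$. Then $k-j\ge(n-2)/4\ge n/8$. By Lemma~\ref{lem:doob}, the condition on $\lambda$, and \eqref{eq:energy},
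\[
\E\norm{m_j}^2\le\frac{4\ell}\mu+\frac\lambda\mu\E\norm{v_k}^2\le\frac{4a_k}\mu\,.
\]
By symmetry, $a_k=-\E\lin{\frac1j\sum_{i\le j}\xi_i,m_j}$. Cauchy--Schwarz then gives $a_k^2\le\frac{2\Sigma}j\cdot\frac{4a_k}\mu$, so
\begin{equation}\label{eq:ak}
a_k\le\frac{32\Sigma}{\mu n}\,.
\end{equation}
Combining \eqref{eq:energy} and \eqref{eq:ak},
\[
\E\norm{u_k-x^\star}^2\le\frac{2\lambda^2R^2}{\mu^2}+\frac{64\Sigma}{\mu n\lambda}\,,
\]
which is the first claim after multiplying by $L/n$.

\emph{Stability.} Let $o_k:=-\E\Phi_k(v_k)$. Since $\Phi_k(0)=0$ and $h_i\ge0$, we have $0\le o_k\le a_k$. Symmetry of $v_{k+1}$ gives $\E\Phi_k(v_{k+1})=-o_{k+1}$. As $\Phi_k$ is $\lambda$-strongly convex,
\[
\frac\lambda2\E\norm{v_{k+1}-v_k}^2\le\E\bigl[\Phi_k(v_{k+1})-\Phi_k(v_k)\bigr]=o_k-o_{k+1}\,.
\]
Sum over $k\in I$. The second claim follows from \eqref{eq:ak} and $|I|\ge n/3$.
\end{proof}

\subsection{The Second Step}
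\begin{proof}[Proof of Lemma~\ref{lem:second}]
Now let $\zeta_i:=\nabla f_i(x^\star)$ and $h_i(x):=f_i(x)-f_i(x^\star)-\lin{\zeta_i,x-x^\star}$. Put
\[
\ell:=\E h_{k+1}(y_{k+1})\,,\qquad X:=2\ell+L\,\E\norm{y_{k+1}-y_k}^2\,.
\]
These are finite, since $\norm{y_k-x^\star}\le\norm{u_k-x^\star}+\norm{\sum_{i\le k}\zeta_i}/\Lambda$. The point $y_k$ is independent of $z_{k+1}$, so \eqref{eq:self} gives
\[
\E f(y_k)-f^\star=\E h_{k+1}(y_k)\le X\,.
\]
It remains to bound $X$. By strong convexity and the last display,
\begin{equation}\label{eq:dist}
\E\norm{y_{k+1}-x^\star}^2\le\frac{4X}\mu+\frac{2X}L\le\frac{6X}\mu\,.
\end{equation}

The optimality condition for $y_{k+1}$ is
\begin{equation}\label{eq:opt}
\sum_{i\le k+1}\nabla f_i(y_{k+1})+\Lambda(y_{k+1}-u_{k+1})=0\,.
\end{equation}
Thus the proximal map that sends $u_k$ to $y_k$ sends $u_{k+1}-\nabla f_{k+1}(y_{k+1})/\Lambda$ to $y_{k+1}$. This map is nonexpansive, and $\E\norm{\nabla f_{k+1}(y_{k+1})}^2\le2\sigma^2+4L\ell$. Using $\Lambda^2=\mu Ln\ge L^2$, we obtain
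\begin{equation}\label{eq:X}
X\le10\ell+\frac{4\sigma^2}{\mu n}+2L\,\E\norm{u_{k+1}-u_k}^2\,.
\end{equation}

Next, take the inner product of \eqref{eq:opt} with $y_{k+1}-x^\star$. Convexity of the $h_i$ gives
\[
\sum_{i\le k+1}h_i(y_{k+1})\le\Bigl\langle\Lambda(u_{k+1}-x^\star)-\sum_{i\le k+1}\zeta_i,\ y_{k+1}-x^\star\Bigr\rangle\,.
\]
Divide by $k+1\ge n/2$ and take expectations. Symmetry, Cauchy--Schwarz and \eqref{eq:dist} give $\ell\le\sqrt{6XY}$, where
\[
Y:=\frac{8L}n\,\E\norm{u_{k+1}-x^\star}^2+\frac{4\sigma^2}{\mu n}\,.
\]
Hence $10\ell\le X/2+300Y$, and \eqref{eq:X} yields the claim.
\end{proof}

\subsection{Invariant Planes}
\begin{proof}[Proof of Lemma~\ref{lem:planes}]
Let $H$ have the orthonormal basis $e$, $(\phi_z)_{z\in[N]}$, $(w_S)_{S\in\cS}$, with coordinates $x=(a,b,\gamma)$. Put $\phi_S:=|S|^{-1/2}\sum_{z\in S}\phi_z$ and $b_S:=\lin{x,\phi_S}$. In this proof $\lambda:=s/(1+s)$, so that $\lambda\in[\frac45s,\frac15]$.

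Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac1{18}]$ and $0$ on $[\frac19,\infty)$. For scalars $\xi,\eta$ and a vector $y$, define
\[
\Psi(\xi,\eta,y):=\xi\eta\,\chi\Bigl(\frac{\norm y^2}{\xi^2+\eta^2}\Bigr)\,,
\]
with $\Psi=0$ when $\xi=\eta=0$. This function is $C^1$, homogeneous of degree two, and smooth away from the origin. On its support $\norm y^2\le(\xi^2+\eta^2)/9$. Direct differentiation therefore bounds the norm of its Hessian by a constant $K_0\ge1$ that does not depend on the dimension of $y$. For $1\le j\le M$, set
\[
\theta:=\frac1{4K_0^2}\,,\qquad D:=\lambda\Bigl(1+\frac\theta M\Bigr)\,,\qquad r_j:=1-\lambda-\frac sj\in\Bigl[\frac12,1\Bigr]\,,\qquad t_j:=\sqrt{\frac{\theta\lambda r_j}M}\,.
\]

\emph{The coupling.} Let $p:=(b,\sqrt D\gamma)$. Let $p_S$ be the projection of $p$ onto $W_S:=\operatorname{span}(\phi_S,w_S)$. Define
\[
\Psi_S(p):=\Psi\bigl(b_S/\sqrt M,\ \sqrt D\gamma_S,\ p-p_S\bigr)\,,\qquad
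J(b,\gamma):=\frac12\norm p^2-\sum_{S\in\cS}t_{|S|}\sqrt{\frac MD}\;\Psi_S(p)\,.
\]
The argument of $\Psi$ is an injective linear contraction of $p$. Hence $\norm{\nabla_p^2\Psi_S}\le K_0$ for $p\ne0$. Moreover, $\Psi_S$ is supported in the closed cone $\norm{p-p_S}\le\varrho_S/3$, where $\varrho_S^2:=b_S^2/M+D\gamma_S^2$.

These cones meet only at $0$. Indeed, for $S\ne S'$,
\[
\lin{\phi_S,\phi_{S'}}^2=\frac{|S\cap S'|^2}{|S||S'|}\le\frac{|S\cap S'|}{\max\{|S|,|S'|\}}\le1-\frac1M\,,
\]
so $\dist(p_S,W_{S'})\ge\varrho_S$. If $p$ lies in both cones and, say, $\varrho_S\ge\varrho_{S'}$, then $\varrho_S\le\norm{p_S-p_{S'}}\le\frac23\varrho_S$. This forces $p=0$.

Near any $p\ne0$, at most one term of the sum is therefore nonzero. Its coefficient is at most $\sqrt\theta=1/(2K_0)$, so
\begin{equation}\label{eq:J}
\tfrac12I\preceq\nabla_p^2J\preceq\tfrac32I\qquad(p\ne0)\,.
\end{equation}
Near each nonzero point of $W_S$ we have $J=\frac12\norm b^2+\frac D2\norm\gamma^2-t_{|S|}b_S\gamma_S$.

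\emph{The losses.} Define
\[
\varphi_z(x):=\frac12(1+a-b_z)^2-sb_z+J(b,\gamma)+\frac12\sum_{S\not\ni z}\gamma_S^2\,.
\]
This has the stated form, with $g_z=e-(1+s)\phi_z$, and $\nabla\varphi_z(-e)=-s\phi_z$. By \eqref{eq:J} and $D\le1$, its Hessian is at most $4I$. As a quadratic form in a direction $(a,b,\gamma)$, the Hessian is at least
\[
(a-b_z)^2+\frac12\norm b^2+\frac D2\norm\gamma^2+\sum_{S\not\ni z}\gamma_S^2\ \ge\ \frac16\bigl(a^2+\norm b^2\bigr)+\frac\lambda2\norm\gamma^2+\sum_{S\not\ni z}\gamma_S^2\,.
\]
We have $\lambda/2\ge s/3$, and each $S$ omits at least half of the labels. This proves (i).

\emph{The planes.} Let $|S|=j$ and $E_S:=\operatorname{span}(e,\phi_S,w_S)$. Near each point of $E_S\setminus\R e$, the function $\bar q_S$ equals the quadratic form
\[
\frac12\lin{x,A_Sx}:=\frac1{2j}\sum_{z\in S}(a-b_z)^2+\frac12\norm b^2+\frac D2\norm\gamma^2-t_jb_S\gamma_S+\frac12\sum_{S'\in\cS}\frac{|S\setminus S'|}j\gamma_{S'}^2\,.
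\]
The operator $A_S$ preserves $E_S$, and $\bar g_S\in E_S$. In the basis $(e,\phi_S,w_S)$,
\[
A_S|_{E_S}=\begin{pmatrix}1&-j^{-1/2}&0\\-j^{-1/2}&1+j^{-1}&-t_j\\0&-t_j&D\end{pmatrix},\qquad
\bar g_S=\begin{pmatrix}1\\-(1+s)j^{-1/2}\\0\end{pmatrix}.
\]
Consider
\[
\nu:=\bigl(1,\ (1-\lambda)\sqrt j,\ (1-\lambda)\sqrt j\,r_j/t_j\bigr)\,.
\]
Then $A_S\nu=\lambda\nu$. The first row is immediate. The second uses the definition of $r_j$ and $(1-\lambda)(1+s)=1$. The third uses $D-t_j^2/r_j=\lambda$. The identity $(1-\lambda)(1+s)=1$ also gives $\lin{\bar g_S,\nu}=0$.

So $V_S:=E_S\cap\nu^\perp$ contains $\bar g_S$ and is invariant under $A_S$. It does not contain $e$, which completes the proof of (ii).

For $S\ne S'$ we have $E_S\cap E_{S'}=\R e$, hence $V_S\cap V_{S'}=\{0\}$. Finally,
\[
\dist(e,V_S)^{-2}=\norm\nu^2\le1+j+\frac{jM}{\theta\lambda}\le\frac{3M^2}{\theta\lambda}\le\frac{4M^2}{\theta s}\,.
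\]
This proves (iii) with $c_0=\sqrt\theta/2$.
\end{proof}

\subsection{Hiding the Other Directions}
\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We use the following cutoff estimate twice. Suppose that at a point, for some $\varrho>0$,
\[
\norm{\nabla\vartheta}\le K/\varrho\,,\quad\norm{\nabla^2\vartheta}\le K/\varrho^2\,,\quad|r|\le K\varrho^2\,,\quad\norm{\nabla r}\le K\varrho\,.
\]
If $|\omega'|,|\omega''|\le\eta$, the product rule gives
\begin{equation}\label{eq:cut}
\norm{\nabla^2(\omega(\vartheta)\,r)-\omega(\vartheta)\nabla^2r}\le\eta\,(3K^2+K^3)\,.
\end{equation}
A smooth transition between the values $0$ and $1$ can have $\eta$ as small as we like, provided it takes place over a long enough interval.

\emph{Step 1: making the loss isotropic around each plane.} Let $C_S(t):=\{y\in H:\norm{Q_Sy}\le t\norm y\}$. By Lemma~\ref{lem:planes}, homogeneity and compactness, there is $\tau_0\in(0,\frac12]$ with three properties. The cones $C_S(\tau_0)$ meet only at $0$. They do not contain $\pm e$. On $C_S(\tau_0)$,
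\[
\bar q_S(y)=\tfrac12\lin{P_Sy,A_SP_Sy}+\tfrac12\lin{Q_Sy,A_SQ_Sy}\,.
\]
Here $0\preceq A_S\preceq4I$ by Lemma~\ref{lem:planes}(i).

Take a smooth $\omega\colon\R\to[0,1]$ that equals $1$ on $(-\infty,\log\tau_1]$ and $0$ on $[\log\tau_0,\infty)$. Define
\[
\omega_S(y):=\omega\Bigl(\log\frac{\norm{Q_Sy}}{\norm y}\Bigr)\,,\qquad
\Xi(y):=\frac12\sum_{S\in\cS}\omega_S(y)\lin{Q_Sy,(4I-A_S)Q_Sy}\,,
\]
with $\omega_S=1$ on $V_S$. Estimate \eqref{eq:cut} applies with $\varrho=\norm{Q_Sy}$ and $K=4$. So we can choose $\tau_1>0$ and $\omega$ such that
\[
-\tfrac s{100}I\preceq\nabla^2\Xi\preceq\bigl(4+\tfrac s{100}\bigr)I\qquad\text{on }H\setminus\{0\}\,.
\]
Put
\[
r_z(y):=q_z(y)+\Xi(y)-2\norm y^2\,,\qquad \mathfrak n(y)^2:=\norm y^2-\sum_{S\in\cS}\omega_S(y)\norm{Q_Sy}^2\,.
\]
The function $\mathfrak n$ is smooth on $H\setminus\{0\}$ and homogeneous of degree one, with $\frac{\sqrt3}2\norm y\le\mathfrak n(y)\le\norm y$. On $C_S(\tau_1)$ we have
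\begin{equation}\label{eq:cone}
\bar r_S(y)=\tfrac12\lin{P_Sy,(A_S-4I)P_Sy}\,,\qquad\mathfrak n(y)=\norm{P_Sy}\,.
\end{equation}

\emph{Step 2: making the loss isotropic around $H^\perp$.} For $x\in\R^d$, let $y$ be its projection onto $H$. Take a smooth $\tilde\omega\colon\R\to[0,1]$ that equals $0$ on $(-\infty,\log\tau_2]$ and $1$ on $[\log\frac12,\infty)$. Define
\[
\psi_z(x):=\frac12+\lin{g_z,x}+2\norm x^2+\tilde\omega\Bigl(\log\frac{\mathfrak n(y)}{\norm x}\Bigr)\,r_z(y)\,,
\]
where the last term is zero if $y=0$.

By homogeneity and $\norm x\ge\norm y$, estimate \eqref{eq:cut} applies with $\varrho=\norm y$ and a constant $K$ independent of $d$. Choose $\tau_2>0$ and $\tilde\omega$, independently of $d$, so that its right-hand side is at most $s/100$. Up to this error, $\nabla^2\psi_z$ is a convex combination of $4I$ and $\nabla^2(q_z+\Xi)\oplus4I_{H^\perp}$, with weights that do not depend on $z$. By Lemma~\ref{lem:planes}(i),
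\[
0\preceq\nabla^2\psi_z\preceq9I\,,\qquad\nabla^2\bar\psi_{[N]}\succeq\bigl(\tfrac16-\tfrac s{50}\bigr)I\succeq\tfrac17I
\]
outside the subspace $\R e\oplus H^\perp$.

This subspace has codimension at least two, and $\psi_z$ is $C^1$ everywhere. The corresponding first-order inequalities hold along all segments that avoid the subspace, and by continuity along all segments. Near $x=-e$ we have $\Xi(y)=0$ and the cutoff equals one, so $\nabla\psi_z(-e)=\nabla\varphi_z(-e)=-s\phi_z$. This proves (i).

\emph{Step 3: the model function.} Let $\tau:=\min\{\tau_1\tau_2,\delta/4\}$ and
\[
G_S(x):=\frac12+\lin{\bar g_S,x}+2\norm x^2+\frac12\,\tilde\omega\Bigl(\log\frac{\norm{P_Sx}}{\norm x}\Bigr)\lin{P_Sx,(A_S-4I)P_Sx}\,,
\]
where the last term is zero if $P_Sx=0$. Since $\bar g_S\in V_S$, this function depends only on $P_Sx$ and $\norm x$.

Suppose that $\norm{Q_Sx}<\tau\norm x$. If $\norm y\le\tau_2\norm x$, the cutoffs in both $\bar\psi_S$ and $G_S$ vanish. Otherwise $y\in C_S(\tau_1)$, and \eqref{eq:cone} applies. In both cases $\bar\psi_S(x)=G_S(x)$. The set of such $x$ is open, so the gradients agree as well. At $x=0$ both functions have value $\frac12$ and gradient $\bar g_S$. This proves (ii).
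\end{proof}

\end{document}
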